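# Extra Dimensions Do Not Save Samples in Contrastive Learning

Claude

*Autonomous unpublished manuscript*

**Abstract.** Triplet comparisons among $N$ points of $\mathbb R^d$ can be predicted with error $\epsilon$ from $O(Nd/\epsilon)$ samples by a majority vote of embeddings. This work shows that a learner which must return a single Euclidean embedding needs $\Theta(Nd\log m/\epsilon)$ samples, where $m=\min(N,1/\epsilon)$. The bound holds for every output dimension $D$ with $2\le d\le D\le m^c$, where $c>0$ is an absolute constant. Under nasty noise of rate $\eta$, with $\epsilon=2\eta+\Delta$, the sample complexity is $\Theta(\epsilon Nd\log m/\Delta^2)$ whenever $D\epsilon/\Delta\le m^c$. The main tool is a rigidity lemma: polynomially many comparisons can fix a configuration to doubly exponential accuracy, even in a space of higher dimension.

## 1 Preliminaries

Let $V$ be a dataset of $N$ points. A *triplet* is an ordered triple $(x,y,z)$ of distinct points. For an embedding $f:V\to\mathbb R^D$, write $\rho(x,y)=\|f(x)-f(y)\|$, with the Euclidean norm. The embedding *satisfies* the triplet if $\rho(x,y)<\rho(x,z)$, and then labels it $(x,y^+,z^-)$. Otherwise it *violates* the triplet and labels it $(x,y^-,z^+)$.

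Let $\mathcal H_d$ be the class of labelings given by embeddings into $\mathbb R^d$ with pairwise distinct distances. We identify $\mathbb R^d$ with the span of $e_1,\dots,e_d$ in $\mathbb R^D$. All constants hidden in $O$, $\Omega$ and $\Theta$ are absolute.

### 1.1 The classical PAC model

Zhao [1] and Alon et al. [2] ask the learner to return a member of the target class. We allow it to use more dimensions than the target.

**Definition 1.1 (Output dimension $D$, classical PAC case).** The learner receives $n$ independent triplets from an unknown distribution $\mathcal D$, labeled by an unknown $h^*\in\mathcal H_d$. It returns an embedding $f:V\to\mathbb R^D$, and it may be randomized. The error of $f$ is the $\mathcal D$-probability that its label differs from that of $h^*$. We write $n_D(\epsilon,\delta)$ for the least $n$ such that some learner has error at most $\epsilon$ with probability at least $1-\delta$, for all $\mathcal D$ and $h^*$.

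### 1.2 PAC learning with nasty noise

The noise model is due to Bshouty, Eiron and Kushilevitz [3].

**Definition 1.2 (Output dimension $D$, nasty noise case).** An adversary inspects the labeled sample and replaces some examples before the learner sees it. The number of replaced examples must have distribution $\mathrm{Bin}(n,\eta)$. We write $n_D(\eta,\Delta,\delta)$ for the sample complexity of reaching error $\epsilon=2\eta+\Delta$ against every such adversary, where $\Delta>0$.

In both models we put $m=\min(N,1/\epsilon)$.

### 1.3 VC theory basics and earlier work

**Lemma 1.3 ([2]).** The VC-dimension of $\mathcal H_d$ is $\Theta(\min(Nd,N^2))$.

**Lemma 1.4 (Relative deviations [4]).** Let $\Pi$ be the growth function of a class of sets, and let $P_n$ be the empirical measure of $n$ independent draws from $P$. The probability that some set $A$ of the class has $P(A)-P_n(A)>t\sqrt{P(A)}$ is at most $4\Pi(2n)e^{-nt^2/4}$.

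Take $d\le N$ and $\delta$ a small constant. The noise-free bounds in [1, 2] are $Nd/\epsilon$ times an unspecified polylogarithmic factor. Their lower-bound arguments give $\Omega(Nd/\epsilon)$. No argument that applies to arbitrary classifiers can give more, because Hanneke's majority vote [5] attains this rate. For nasty noise, [1] gives the bounds $\Omega(\eta/\Delta^2+Nd/\Delta)$ and $O(Nd/\Delta^2)$. Corollary 3.2 determines both sample complexities in the ranges stated in the abstract. Later work treats output dimension below $d$ [6] and learning with a margin [7].

Bousquet et al. [8] prove a general lower bound for proper learners with an additive logarithmic term. Following Daniely and Shalev-Shwartz [9], they also give specially built classes for which the logarithm multiplies the VC-dimension. We use the same statistical idea: the learner must violate one of many constraints, and cannot tell which one the target violates. The new part is to force this situation with Euclidean distances, against a learner that has far more dimensions than the target.

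Rigidity of ordinal embeddings is studied in [10, 11] for dense point sets embedded in their own dimension. Forcing doubly exponential size by geometric arithmetic is familiar in a fixed dimension, as in [12]. The quadratic exponents in Section 2.2 are borrowed from Strassen's degeneration of matrix multiplication into independent products [13].

## 2 Lower Bound

The hard dataset consists of a fixed frame and many small blocks. Section 2.1 builds the frame. Section 2.2 builds a block out of *cells*, each of which has $k$ test triplets. The target violates exactly one test in each cell, and an accurate learner must violate at least one in almost every cell. Sections 2.3 and 2.4 show that finding the right tests costs a factor $\log k$ in the sample size.

### 2.1 Rigidity in higher dimensions

**Definition 2.1.** Let $Z\subset\mathbb R^d$ be finite. A map $f:Z\to\mathbb R^D$ is *isotonic* if it satisfies every triplet $(x,y,z)$ in $Z$ with $\|x-y\|<\|x-z\|$.

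**Lemma 2.2 (Doubly exponential gap).** Let $2\le d\le D$ and $L\ge1$ be integers. There is a set $T\subset\mathbb R^d$ of $O(D^4L)$ points, containing $0$ and points $w,w'$ with $0<3\|w\|\le\|w'\|$, such that every isotonic $f:T\to\mathbb R^D$ has
$$\rho(0,w)\le 2^{-2^L}\rho(0,w').$$

*Proof.* Let $w_j=3^{2^j}e_1$ for odd $j$ and $w_j=3^{2^j}e_2$ for even $j$. Put
$$T=\{0,-e_1,-e_2,w_0,\dots,w_J\},\qquad w=w_0,\qquad w'=w_J,$$
with $J$ chosen below. Translate so that $f(0)=0$, and let $\sigma_j=\|f(w_j)\|$. The sequence $\sigma_j$ increases, and $\sigma_0$ exceeds both $\|f(-e_1)\|$ and $\|f(-e_2)\|$. Rescale so that $\sigma_0=1$.

**Exponential growth.** We use a weak form of an inequality of Schütte [14]. Any points $p_1,\dots,p_{D+2}\in\mathbb R^D$ have a dependence $\sum c_ip_i=0$ with $\sum c_i=0$ and $\sum|c_i|=2$. Then $\sum_{i,j}c_ic_j\|p_i-p_j\|^2=0$. The negative coefficients in this sum add up to $-2$. The positive coefficients with $i\ne j$ add up to $2-\sum c_i^2\le2-4/(D+2)$. So the largest distance is at least $e^{1/(D+2)}$ times the smallest.

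If $i<j$ have the same parity, isotonicity gives $\sigma_i<\rho(w_i,w_j)<\sigma_j$. Applying the inequality to the images of $w_j,w_{j+2},\dots,w_{j+2D+2}$ gives $\sigma_{j+2D+2}\ge e^{1/(D+2)}\sigma_j$. Hence there is an odd $q=O(D^3)$, depending only on $D$, such that $\sigma_{j+q}\ge3D\sigma_j$ for all $j$.

**Squaring.** Let $i<j$ have opposite parity, and let $e_t$ be the direction of $w_j$. Since $\|w_i\|^2\le\|w_j\|$, we have
$$\|w_j\|<\|w_j-w_i\|<\|w_j+e_t\|.$$
Thus $\sigma_j<\rho(w_j,w_i)<\sigma_j+1$, which implies
$$\sigma_i^2-3\sigma_j\le2\langle f(w_i),f(w_j)\rangle\le\sigma_i^2.\tag{1}$$

Suppose that $\sigma_{j+(2D+2)q}<\sigma_j^2$ for some $j$. Write $v_a=f(w_{j+aq})$, and consider the matrix with entries
$$\frac{2\langle v_{2a-1},v_{2b}\rangle}{\|v_{2a-1}\|^2},\qquad a,b\in[D+1].$$
By (1), each entry is within $1/(3D^2)$ of $1$ if $a\le b$, and within $1/(3D^2)$ of $0$ if $a>b$. So the matrix is within $(D+1)/(3D^2)\le1/4$, in operator norm, of the upper triangular all-ones matrix. The inverse of that matrix is bidiagonal and has norm at most $2$. Our matrix is therefore invertible, although its rank is at most $D$.

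This contradiction shows that $\sigma_{j+(2D+2)q}\ge\sigma_j^2$ for all $j$. Since $\sigma_q\ge2$, it suffices to take $J=q+L(2D+2)q$. ∎

**Definition 2.3.** A *program* of length $L$ is a sequence $a_1=1,\ a_2=\frac12,\ a_3,\dots,a_L$ in $[-2,2]$ in which each term after the second is a sum, difference or product of two earlier terms, not necessarily distinct.

**Lemma 2.4 (Rigidity).** Let $2\le d\le D\le L$, with $L$ larger than an absolute constant. Let $Y\subset\mathbb R^d$ have at most $L$ points, all of whose coordinates occur in one program of length $L$. There are scalars $\beta_1,\dots,\beta_L>0$ and a set $Z\subset\mathbb R^d$ of size $L^{O(1)}$, containing every $\beta_cY$, with the following property. For every isotonic $f:Z\to\mathbb R^D$ and all but at most $D$ indices $c$, some similarity $\Psi$ of $\mathbb R^D$ satisfies
$$\|\Psi(f(\beta_cy))-y\|\le2^{-2^L}\qquad\text{for all }y\in Y.$$

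*Proof.* Put $\tau=2^{-2^L}$, $\kappa=2^{-2^{2L+1}}$ and $\theta=\kappa^4$. Take $T,w,w'$ from Lemma 2.2 with parameter $2L+3$, so that the ratio in that lemma is $\theta$. Let $\mu=\|w\|/(4\|w'\|)\le1/12$.

**The copies.** Let $R$ consist of $0$ and the numbers $\pm a_ia_j$. Let $A\subset\mathbb R^d$ consist of:

- all vectors with coordinates in $R+R$, at most two of them nonzero;
- all partial sums $\sum_{t\le j}y_te_t$ with $y\in Y$ and $j\le d$;
- the vectors $e_1,2e_1,\dots,6de_1$.

Then $|A|=L^{O(1)}$, and $6de_1$ is the unique longest vector of $A$. Let $\ell$ be the least distance between two points of $A$. Put $\beta_1=1$, $\beta_{c+1}=\mu\ell\beta_c/(6d)$ and $A_c=\beta_cA$.

Call two points *$c$-close* if their distance is at most $\mu\ell\beta_c$. For $c'>c$, every point of $A_{c'}$ is $c$-close to $0$.

**Auxiliary points.** The set $Z$ consists of $A_1,\dots,A_L$ and three kinds of auxiliary points. We describe each kind together with what it forces on an isotonic $f$. Translate so that $f(0)=0$, and let $\sigma_c=\|f(6d\beta_ce_1)\|>0$. Then $\|f\|\le\sigma_c$ on $A_c$.

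First, for each $p\in A_c$, add the set $p+\frac{\ell\beta_c}{2\|w'\|}T$. Its copy of $w$ is farther from $p$ than any point $c$-close to $p$. Its copy of $w'$ is nearer to $p$ than any other point of $A_c$. By Lemma 2.2,
$$\rho(p,y)\le2\theta\sigma_c\qquad\text{if }y\in Z\text{ is }c\text{-close to }p\in A_c.\tag{2}$$
In particular, $\sigma_{c'}\le2\theta\sigma_c$ for $c'>c$.

Second, for each nonzero $u\in A_c$, add a point that is $c$-close to $u$ and has larger norm. Comparing distances from $0$ and using (2) gives
$$\big|\,\|f(u)\|-\|f(v)\|\,\big|\le2\theta\sigma_c\qquad\text{if }u,v\in A_c\text{ and }\|u\|=\|v\|.\tag{3}$$

The third kind compares segments with no common endpoint. Suppose that $\|a-b\|$ and $\|a-a'\|$ are positive and smaller than $\|a'-b'\|$. Since $d\ge2$, spheres about $a$ and $a'$ with radii just below $\|a'-b'\|$ intersect. So there is a *pivot* $o$ with
$$\|a-b\|<\|a-o\|<\|o-a'\|<\|a'-b'\|.$$
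If these five points lie in $Z$, then $\rho(a,b)<\rho(a',b')$.

Now take $c<c'$, a nonzero $z\in A_c$, a nonzero $h\in A_{c'}$, and $u$ with $u,u+h\in A_{c'}$. Add the point $z-h$, and a point $u'$ that is $c'$-close to $u$ and farther than $u$ from $z-h$. Then
$$0<\|u+h-u'\|\le2\mu\ell\beta_c<(1-\mu)\ell\beta_c\le\|u+h-z\|<\|u'-(z-h)\|.$$
So we can add a pivot that forces $\rho(u+h,z)<\rho(u',z-h)$. Do the same with the segments $(u+h,z)$ and $(u,z-h)$ exchanged. By (2),
$$|\rho(z,u+h)-\rho(z-h,u)|\le2\theta\sigma_{c'}.\tag{4}$$
We do this for all such $c,c',z,h,u$. In total, $Z$ has $L^{O(1)}$ points.

**Most copies are additive.** A *defect* of $A_c$ is a vector $f(p+h)-f(p)-f(h)$ with $p,h,p+h\in A_c$. Let $E$ be a nonzero defect of $A_{c'}$, given by $p$ and $h$. Let $z\in A_c$ be nonzero, where $c<c'$. Expanding squares gives
$$\rho(z,p+h)^2-\rho(z,p)^2-\rho(z,h)^2+\rho(z,0)^2=-2\langle f(z),E\rangle+O(\sigma_{c'}^2).$$
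Apply (4) with $u=p$ and with $u=0$. Up to $O(\theta\sigma_c\sigma_{c'})$, the left side equals
$$\rho(z-h,p)^2-\rho(z,p)^2-\rho(z-h,0)^2+\rho(z,0)^2=2\langle f(z)-f(z-h),f(p)\rangle.$$
This is $O(\theta\sigma_c\sigma_{c'})$ by (2), because $z-h$ is $c$-close to $z$. Hence $\langle f(z),E\rangle=O(\theta\sigma_c\sigma_{c'})$. A defect of $A_c$ is a signed sum of three vectors $f(z)$, so its inner product with $E$ obeys the same bound.

Call $c$ *exceptional* if $A_c$ has a defect longer than $\kappa\sigma_c$. Choose one such defect for each exceptional $c$ and normalize it. These unit vectors have pairwise inner products $O(\theta/\kappa^2)=O(\kappa^2)$, less than $1/D$ in absolute value. Any $D+1$ of them would be linearly independent. So at most $D$ indices are exceptional.

**Additive copies are rigid.** Fix a nonexceptional $c$, and put $g(u)=f(\beta_cu)/\sigma_c$ for $u\in A$. Then $\|g\|\le1$, and $g$ is additive on $A$ up to error $\kappa$. If $u\perp v$ and $u,v,u\pm v\in A$, then (3), applied to $u+v$ and $u-v$, gives
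$$\langle g(u),g(v)\rangle=O(\kappa).\tag{5}$$

Let $t\ne t'$, and let $a,b,a',b'\in R$ satisfy $ab=a'b'$. Apply (5) to the orthogonal vectors $ae_t+a'e_{t'}$ and $be_t-b'e_{t'}$. Expand by additivity, and remove the cross terms by (5). This gives
$$\langle g(ae_t),g(be_t)\rangle=\langle g(a'e_{t'}),g(b'e_{t'})\rangle+O(\kappa).\tag{6}$$

We now follow the program. Define
$$\zeta_i=\kappa+\max_{j\le i,\ t\le d}\|g(a_je_t)-a_jg(e_t)\|.$$
Then $\zeta_2\le2\kappa$, and $\zeta_i\le4$ for all $i$. If $a_{i+1}$ is a sum or difference, then $\zeta_{i+1}\le2\zeta_i$.

Suppose that $a_{i+1}=ab$ for earlier terms $a,b$. For $x\in\{1,ab\}$ and $t'\neq t$, each step below has error $O(\zeta_i)$, alternately by (6) and by the definition of $\zeta_i$:
$$\begin{aligned}
\langle g(abe_t),g(xe_t)\rangle&\approx\langle g(ae_{t'}),g(bxe_{t'})\rangle\approx a\langle g(e_{t'}),g(bxe_{t'})\rangle\\
&\approx a\langle g(be_t),g(xe_t)\rangle\approx ab\langle g(e_t),g(xe_t)\rangle.
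\end{aligned}$$
Thus $g(abe_t)-ab\,g(e_t)$ has inner product $O(\zeta_i)$ with both $g(e_t)$ and $g(abe_t)$. Its squared norm is therefore $O(\zeta_i)$.

In all cases $\zeta_{i+1}\le C_1\sqrt{\zeta_i}$ for an absolute constant $C_1\ge2$. Hence $\zeta_L\le C_1^2\kappa^{2^{-L}}=C_1^2\tau^2$. Adding up coordinates gives
$$\Big\|g(y)-\sum_ty_tg(e_t)\Big\|=O(d\tau^2)\qquad\text{for }y\in Y.$$

Finally, $\|g(6de_1)\|=1$. By additivity, (3) and (5), the Gram matrix of the vectors $6d\,g(e_t)$ is entrywise within $O(d^2\kappa)$ of the identity. By polar decomposition, the map $e_t\mapsto6d\,g(e_t)$ is within $O(d^3\kappa)$ of a linear isometry $U:\mathbb R^d\to\mathbb R^D$. So $\|6d\,g(y)-Uy\|=O(d^4\tau^2)\le\tau$ for all $y\in Y$. Composing with an orthogonal map that extends $U^{-1}$ gives $\Psi$. ∎

### 2.2 Blocks of tests

Fix integers $2\le d\le D\le k$, with $k$ larger than an absolute constant, and let $r=\lfloor d/2\rfloor$. Define the powers of two
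$$\lambda_1=2^{4rk},\qquad\Lambda_b=\lambda_b^{4k+4},\qquad\lambda_{b+1}=\Lambda_b^4,\qquad\Gamma=\lambda_{k+1},\qquad\alpha_{ij}=\Gamma^{-(i-j)^2}.$$

We first describe a block by inequalities on $2rk$ vectors $u_{bi},v_{bj}$, where $b\in[k]$ and $i,j\in[r]$. Write
$$X_{bij}=\frac{\langle u_{bi},e_{i+j-1}\rangle}{\alpha_{ij}},\qquad X'_{bij}=\frac{\langle v_{bj},e_{i+j-1}\rangle}{\alpha_{ij}},\qquad G_{bb'ij}=\frac{\langle u_{bi},v_{b'j}\rangle}{\alpha_{ij}^2}.$$

The *rules* are the following inequalities, for all $b,b',i,j$:
$$\lambda_b^2<X_{bij}<\lambda_b^{4k+2},\qquad X'_{bij}<X_{bij},$$
$$0<G_{bb'ij}<\Lambda_{b'}X_{bij},\qquad G_{bb'ij}<\Lambda_bX'_{b'ij}.$$

Each of the $kr^2$ index triples $(b,i,j)$ is a *cell*. Its $k$ *tests* are
$$G_{bbij}>\lambda_b^{4s+3}\big(X_{bij}-\lambda_b^{4s-3}\big),\qquad s\in[k].$$

**Lemma 2.5.**

1. Choose one test in each cell and call it *hidden*. There are vectors in $\mathbb R^{d-1}$, of norm at most $\Gamma$, for which the hidden tests fail and all rules and other tests hold. In each inequality the two sides differ by at least $1$.
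2. If vectors in $\mathbb R^D$ obey all the rules, then at most $2rD$ cells pass all their tests.

*Proof.* (1) Let $\xi_{bij}=\lambda_b^{4s^*}$, where $s^*$ is the hidden index of the cell. Put
$$u_{bi}=\sum_j\alpha_{ij}\xi_{bij}e_{i+j-1},\qquad v_{bj}=\frac12\sum_i\alpha_{ij}\xi_{bij}e_{i+j-1}.$$
These vectors have norm at most $r\Lambda_k\le\Gamma$, and they give $X_{bij}=\xi_{bij}$ and $X'_{bij}=\xi_{bij}/2$.

We have $\alpha_{i,j+h}\alpha_{i+h,j}=\alpha_{ij}^2\Gamma^{-2h^2}$. So the coordinates other than $i+j-1$ contribute between $0$ and $2\Lambda_k^2/\Gamma^2\le1$ to $G_{bb'ij}$. Therefore
$$\tfrac12\xi_{bij}\xi_{b'ij}\le G_{bb'ij}\le\xi_{bij}\xi_{b'ij},$$
and the rules follow.

Fix a cell and write $\xi=\xi_{bij}$. The right side of test $s$ is negative if $s>s^*$, at most $\xi^2/\lambda_b$ if $s<s^*$, and at least $\lambda_b^3\xi^2/2$ if $s=s^*$. So only the hidden test fails. All gaps are at least $1$ because $\lambda_b\ge16$.

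(2) Let the cell $p=(b,i,j)$ pass all its tests. By the first rule, some $s\in[k]$ has $\lambda_b^{4s-2}\le X_p\le\lambda_b^{4s+2}$. Test $s$ then gives
$$G_{bbij}>\lambda_bX_p^2/2.$$

Fix $h$, and let $P$ be the set of such cells with $j-i=h$. For $p=(b,i,j)$ and $p'=(b',i',j')$ in $P$, define
$$H_{pp'}=\frac{\Gamma^{-2(i-i')^2}\,G_{bb'ij'}}{\sqrt{\lambda_b\lambda_{b'}}\,X_pX_{p'}}.$$
Since $\alpha_{ij'}^2=\Gamma^{-2(i-i')^2}\Gamma^{4hi}\Gamma^{-4hi'-2h^2}$, the matrix $H$ arises from $(\langle u_{bi},v_{b'j'}\rangle)$ by scaling rows and columns. So its rank is at most $D$.

The entries of $H$ are positive, and its diagonal entries exceed $1/2$. There are two kinds of off-diagonal entries.

- If $i\ne i'$, the rules give $H_{pp'}\le\Lambda_k^2/\Gamma^2\le1/\lambda_1$.
- If $i=i'$ and $b\ne b'$, the rules give $G_{bb'ij}\le\min(\Lambda_{b'}X_p,\Lambda_bX_{p'})\le\Lambda_{\min(b,b')}X_pX_{p'}$. Hence $H_{pp'}\le\Lambda_{\min(b,b')}/\sqrt{\lambda_{\max(b,b')}}\le1/\lambda_1$.

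As $|P|\le rk<\lambda_1/2$, the matrix is strictly diagonally dominant. Thus $|P|\le D$. There are fewer than $2r$ values of $h$. ∎

Next we express the inequalities by triplets. Let $K=\Gamma^{2r^2}$, and note that $\log\log K=O(k\log k)$.

**Lemma 2.6.** There are a set $Y\subset\mathbb R^d$ of *landmarks* and a list of triplets on $Y$ and $2rk$ further points, called *movers*. The list consists of $k^{O(1)}$ rule triplets and $k$ test triplets per cell. Each triplet contains a mover, and the following hold.

1. For every choice of hidden tests, the movers can be placed in $\mathbb R^d$ so that the hidden test triplets are strictly violated and all other listed triplets are satisfied.
2. Let $f$ map the landmarks and movers to $\mathbb R^D$, with $\|f(y)-y\|\le K^{-20}$ on $Y$. If $f$ satisfies all rule triplets, then it violates a test triplet in all but at most $2rD$ cells.
3. The set $Y$ has $k^{O(1)}$ points, and their coordinates occur in a program of length $k^{O(1)}$.

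*Proof.* Put $e=e_d$ and $\omega=K^{-5}$. Each $u_{bi}$ has a left mover and each $v_{bj}$ has a right mover. A left mover at $x$ represents the vector $u=x/\omega$. A right mover at $x'$ represents $v=(x'-e)/\omega$.

Define the score $S(x,x')=(1-\|x-x'\|^2)/(2\omega^2)$, so that a higher score means a smaller distance. For any two points,
$$S(x,x')=\langle u,v\rangle+S(x,e)+S(0,x').\tag{7}$$

**Placement.** For each left mover $x$, include the rule triplets
$$(0,\ x,\ \omega Ke_1),\qquad(e,\ \omega^3e,\ x),\qquad(e,\ x,\ -\omega^3e).$$
For each right mover, include the same triplets with the landmarks reflected in the bisector of $0$ and $e$. Even if the landmarks move by $K^{-20}=\omega^4$, these triplets imply
$$\|u\|,\|v\|\le2K,\qquad S(x,e)=O(\omega),\qquad S(0,x')=O(\omega).\tag{8}$$

**Encoding.** For $z\perp e$ and $q\in\mathbb R$, define
$$\Phi(z,q)=\omega z+\omega^2\big(\tfrac12\|z\|^2+q\big)e,\qquad\Phi'(z,q)=e+\omega z-\omega^2\big(\tfrac12\|z\|^2+q\big)e.$$
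Direct calculation gives $S(\Phi(z,q),e)=S(0,\Phi'(z,q))=q-\frac12\omega^2(\frac12\|z\|^2+q)^2$. So for $t<d$ and $|p|,|q|\le K$, equations (7) and (8) give
$$\begin{aligned}
S(x,x')&=\langle u,v\rangle+O(K^{-2}),\\
S(x,\Phi'(pe_t,q))&=p\langle u,e_t\rangle+q+O(K^{-2}),\\
S(\Phi(pe_t,q),x')&=p\langle v,e_t\rangle+q+O(K^{-2}).
\end{aligned}\tag{9}$$
By (8), both $\langle x,e\rangle$ and $\langle x'-e,e\rangle$ are $O(\omega^2K^2)$. For the landmark $y_t=e_t+(\frac12+\omega/K)e$, it follows that
$$\frac{\|x'-y_t\|^2-\|x-y_t\|^2}{2\omega}=\langle u,e_t\rangle-\langle v,e_t\rangle-\frac1K+O(K^{-2}).\tag{10}$$

Multiply each rule and test by its denominator $\alpha_{ij}$ or $\alpha_{ij}^2$, and write it as $\ell_1>\ell_2$. We encode the stronger inequality $\ell_1>\ell_2+1/K$.

For the rule $X'_{bij}<X_{bij}$, use the triplet $(y_t,x,x')$ with $t=i+j-1$. In every other inequality, at least one side has the form $p\langle u,e_t\rangle+q$ or $p\langle v,e_t\rangle+q$, and this side absorbs the constant $1/K$. By (9), the two sides are then scores from one common mover, up to $O(K^{-2})$. We use the triplet that compares these two scores. Let $Y$ be the set of all landmarks used.

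**Verification.** For part 1, place the movers at $\Phi(u_{bi},0)$ and $\Phi'(v_{bj},0)$, using the vectors of Lemma 2.5(1). A left mover then has $\|x\|<\omega K$ and $\|x-e\|^2=1+\omega^4\|u_{bi}\|^4/4$. So its placement triplets hold, and the same is true of right movers.

The represented vectors differ from $u_{bi},v_{bj}$ only along $e$, which changes inner products by $O(\omega^2K^4)$. Each gap $|\ell_1-\ell_2|$ is at least $\alpha_{ij}^2\ge2/K$. This exceeds the shift $1/K$ plus all errors, so part 1 follows.

For part 2, the displacement of the landmarks changes squared distances by $O(\omega^4)$. This is absorbed by the errors in (9) and (10), which are smaller than $1/K$. So each satisfied triplet implies its inequality $\ell_1>\ell_2$, and Lemma 2.5(2) applies.

For part 3, each coordinate of a landmark is a sum of $O(1)$ terms $\pm2^{-j}$ with $0\le j=O(\log K)$, and the partial sums lie in $[-2,2]$. Repeated squaring computes each term in $O(\log\log K)$ steps. ∎

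### 2.3 Lower bound in classical PAC case

**Theorem 2.7 (Lower bound for output dimension $D$).** There is an absolute constant $C$ such that, if $2\le d\le D$, $m\ge D^C$ and $\delta\le1/2$, then
$$n_D(\epsilon,\delta)=\Omega\left(\frac{Nd\log m}{\epsilon}\right).$$

*Proof.* Let $k=\lfloor m^{1/C_0}\rfloor$, where $C_0$ is a large constant and $C$ is much larger than $C_0$. Then $k$ exceeds any fixed power of $D$ that we need.

Take $Y$ from Lemma 2.6, and let $Q$ be the number of rule triplets. Choose $L=k^{O(1)}$ with $L\ge k$, large enough that Lemma 2.4 applies to $Y$ and $2^{-2^L}\le K^{-20}$. Let $Z$ be the resulting set, which we call the *frame*. The numbers $L$, $Q$ and $|Z|$ are bounded by powers of $k$ whose exponents do not depend on $C_0$. So for large $C_0$,
$$N\ge\max(2|Z|,\,4rkL),\qquad1/\epsilon>\max(3|Z|^3,\,3kQ,\,6k).\tag{11}$$

**The target.** The dataset contains $Z$. To each copy $\beta_cY$, attach $\lfloor N/(4rkL)\rfloor$ blocks. Each block has its own $2rk$ movers and uses $\beta_cY$ as its landmarks. This takes at most $N$ points. The total number $M$ of cells satisfies $M\ge Nr/8\ge Nd/24$.

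Choose the hidden test of every cell independently and uniformly. The target is the identity on $Z$. It places the movers as in Lemma 2.6(1), scaled by $\beta_c$, and places unused points arbitrarily. A small perturbation makes all distances distinct without changing any strict comparison.

**The distribution.** We use two weights $0\le w_0<w\le2\epsilon/M$, so that the construction also serves in Section 2.4.

- Each hidden test triplet has mass $w_0$, and every other test triplet has mass $w$. Their total mass is at most $2k\epsilon\le1/3$.
- Mass $1/3$ is spread evenly over the rule triplets of all blocks.
- The remaining mass is spread evenly over the triplets $(x,y,z)$ in $Z$ with $\|x-y\|<\|x-z\|$.

By Lemma 2.6(1), the test triplets are distinct from one another and from the rule triplets. The target satisfies every triplet in the support except the hidden tests.

**Claim 2.8.** An embedding into $\mathbb R^D$ with error at most $\epsilon$ violates a test in all but at most $4DM/k$ cells.

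*Proof.* By (11), each frame triplet has mass greater than $\epsilon$, so the embedding is isotonic on $Z$. The exceptional copies of Lemma 2.4 carry at most a $D/L\le D/k$ fraction of the blocks. The blocks with a violated rule triplet form at most a $3Q\epsilon\le1/k$ fraction.

In every other block, Lemma 2.6(2) applies after a similarity. So at most a $2D/k$ fraction of its cells have no violated test. The three fractions add up to at most $4D/k$. ∎

Call a cell *hit* if the output violates its hidden test and at most one of its other tests.

**Claim 2.9.** Suppose that the learner receives $n$ independent triplets from $\mathcal D$, all labeled as satisfied, where
$$n\le\frac{w\ln k}{4(w-w_0)^2}.\tag{12}$$
Then each cell is hit with probability at most $2k^{-1/4}$.

*Proof.* Fix the hidden tests of the other cells and the learner's randomness. Let $P_s$ be the distribution of one triplet when the hidden index of this cell is $s$. Let $\bar P$ be the average of $P_1,\dots,P_k$. It gives each test of the cell mass at least $w/2$, and it agrees with $P_s$ elsewhere. Therefore
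$$\chi^2:=\sum_x\frac{(P_s(x)-\bar P(x))^2}{\bar P(x)}\le\frac{2(w-w_0)^2}{w},\qquad(1+\chi^2)^n\le\sqrt k.$$

Let $E_s$ be the event that the output violates test $s$ and at most one other test of the cell. At most two of these events occur together, so $\sum_s\bar P^n(E_s)\le2$. Two applications of the Cauchy–Schwarz inequality give
$$\frac1k\sum_sP_s^n(E_s)\le\frac1k\sum_s\sqrt{(1+\chi^2)^n\,\bar P^n(E_s)}\le k^{1/4}\sqrt{2/k}.\qquad∎$$

**The error.** Let $\mathrm{BAD}$ be the event that at most $5Mk^{-1/4}$ cells are hit. Under the hypothesis of Claim 2.9, Markov's inequality gives $\Pr[\mathrm{BAD}]\ge3/5$.

Consider a cell that has a violated test and is not hit. Either the output satisfies the hidden test and violates another, or it violates at least two tests that are not hidden. In both cases the cell contributes at least $w+w_0$ to the error. By Claim 2.8, if $\mathrm{BAD}$ occurs and the error is at most $\epsilon$, then
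$$M(w+w_0)\big(1-4D/k-5k^{-1/4}\big)\le\epsilon.\tag{13}$$

Now take $w_0=0$ and $w=2\epsilon/M$. Hidden tests are never drawn, so all examples are labeled as satisfied. Inequality (13) is false by our choice of $k$. So the learner fails with probability at least $3/5$ whenever (12) holds, that is, whenever $n\le M\ln k/(8\epsilon)$. The same is then true for some fixed choice of hidden tests. Since $M=\Omega(Nd)$ and $\ln k=\Omega(\log m)$, the theorem follows. ∎

### 2.4 Lower bound in nasty noise case

**Theorem 2.10.** There is an absolute constant $C$ such that, if $2\le d\le D$, $\epsilon=2\eta+\Delta$, $m\ge(D\epsilon/\Delta)^C$ and $\delta\le1/2$, then
$$n_D(\eta,\Delta,\delta)=\Omega\left(\frac{\epsilon\,Nd\log m}{\Delta^2}\right).$$
This holds even if the adversary only flips the labels on a fixed set of triplets.

*Proof.* Use the construction of Theorem 2.7 with
$$w_0=\frac{\eta}{M},\qquad w=\frac{\eta+2\Delta}{M}\le\frac{2\epsilon}{M}.$$
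The adversary flips the label of every occurrence of a hidden test. These triplets have total mass $\eta$, so the number of flips has distribution $\mathrm{Bin}(n,\eta)$. All examples then reach the learner labeled as satisfied, as Claim 2.9 requires.

For large $C$, the hypothesis on $m$ gives $4D/k+5k^{-1/4}<\Delta/(2\epsilon)$. Since $M(w+w_0)=\epsilon+\Delta$ and $\Delta\le\epsilon$, the left side of (13) exceeds
$$(\epsilon+\Delta)\Big(1-\frac{\Delta}{2\epsilon}\Big)\ge\epsilon.$$
So (13) is false again, and the learner fails with probability at least $3/5$ whenever (12) holds. The right side of (12) is
$$\frac{M(\eta+2\Delta)\ln k}{16\Delta^2}\ge\frac{\epsilon M\ln k}{32\Delta^2}.\qquad∎$$

## 3 Upper Bound

The matching upper bound is standard and uses no extra dimensions. It is the argument of [1, 3], with relative deviations in place of additive ones.

**Theorem 3.1.** For $D\ge d$, $\eta\ge0$, $\epsilon=2\eta+\Delta\le1/2$ and $\delta\le1/2$,
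$$n_D(\eta,\Delta,\delta)=O\left(\frac{\epsilon}{\Delta^2}\Big(Nd\log\min\big(N,\tfrac1\Delta\big)+\log\frac1\delta\Big)\right).$$

*Proof.* Return an embedding whose labeling $h\in\mathcal H_d$ has the fewest disagreements with the received sample. By Bernstein's inequality, at most $(\eta+\Delta/4)n$ examples are replaced, except with probability $e^{-n\Delta^2/(16\epsilon)}$. In that case $h$ disagrees with at most $(\eta+\Delta/4)n$ received examples. It therefore disagrees with $h^*$ on at most $(\epsilon-\Delta/2)n$ of the original examples.

If $h$ has error $x\ge\epsilon$, its relative deviation is at least
$$\frac{x-\epsilon+\Delta/2}{\sqrt x}\ge\frac{\Delta}{2\sqrt\epsilon}.$$
Apply Lemma 1.4 to the disagreement sets, with $t=\Delta/(3\sqrt\epsilon)$. This event has probability at most $4\Pi(2n)e^{-n\Delta^2/(36\epsilon)}$.

By Lemma 1.3, the VC-dimension is some $v=O(Nd)$. There are fewer than $N^3$ triplets, so Sauer's lemma gives $\Pi(2n)\le\min(2en/v,\,N^3)^v$ for $n\ge v$. Both failure probabilities are at most $\delta/2$ at the stated sample size. ∎

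**Corollary 3.2 (Tight sample complexity).** There is an absolute constant $c>0$ with the following property. Let $2\le d\le D$, $\epsilon=2\eta+\Delta$ and $m=\min(N,1/\epsilon)$. If $D\epsilon/\Delta\le m^c$ and $m^{-Nd}\le\delta\le1/2$, then
$$n_D(\eta,\Delta,\delta)=\Theta\left(\Big(\frac{\eta}{\Delta^2}+\frac1\Delta\Big)Nd\log m\right).$$
In particular, without noise, $n_D(\epsilon,\delta)=\Theta(Nd\log m/\epsilon)$ for all $D$ with $d\le D\le m^c$.

*Proof.* In this range $\min(N,1/\Delta)\le m\epsilon/\Delta\le m^2$. Combine Theorems 2.7, 2.10 and 3.1. ∎

Thus a learner that returns an embedding can match the $O(Nd/\epsilon)$ rate of the majority vote only if its output dimension is $m^{\Omega(1)}$, even when the target lies in the plane. In the range of the corollary, the nasty-noise upper bound $O(Nd/\Delta^2)$ of [1] can be multiplied by a factor of order $\epsilon\log m$, and by no smaller factor.

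The exponent $c$ is small, and we have not optimized it. We do not determine the sample complexity when $D\epsilon/\Delta>m^c$. In particular, it remains open whether an embedding of unrestricted dimension can avoid the logarithm.
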